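# RECOVERY OF PERIODIC FUNCTIONS IN THE UNIFORM NORM VIA COMPRESSIVE SENSING WITH UNKNOWN FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive sensing controls errors in $L_2$ or in the Fourier algebra. Passing to the uniform norm costs the square root of the sparsity. We remove this loss by comparing with the best stable convolution filter instead of the best sparse expansion. Consider all filters on the torus with $L_1$-norm $O(1)$, squared $L_2$-norm $O(s)$, and frequencies in a given set of size $N$. For fixed $\delta>0$, we show that $O(s^{1+\delta}\ln 2N)$ random samples and a bounded number of convex programs recover every continuous function as accurately as its best filter does, up to a constant, in the uniform norm. For every choice of points the constant can be exponentially large in $1/\delta$.

We apply this to balanced convex classes in $d$ variables that are invariant under translations and coordinate reflections. One point set and one decoder serve all such classes that could be stably recovered from $s$ samples if they were known. They use $O(s^{1+\delta}\ln 2nd)$ samples, where $1/n$ is a distance over which the functions vary by at most the noise level.

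**Keywords:** compressive sensing, uniform norm, instance optimality, high-dimensional approximation, unknown anisotropy, random sampling.

## 1. INTRODUCTION

A function of many variables can be recovered from few samples only if it has some structure, and in applications this structure is rarely known in advance. We study how many additional samples this ignorance costs when the error is measured in the uniform norm.

Let $f$ be a continuous complex function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We observe its values, possibly with noise, at points $X=(t_1,\dots,t_m)$. We write $\phi_k(t)=e^{2\pi ik\cdot t}$ and
$$\|f\|_X:=\max_i|f(t_i)|,\qquad \|f\|_A:=\sum_{k\in\mathbb Z^d}|\hat f(k)| .$$

Cohen, DeVore, Foucart and Rauhut [2] announced that unknown anisotropic smoothness costs only $\ln d$ and further logarithmic factors. To make compressive sensing applicable, they measured smoothness in the Fourier algebra norm $\|\cdot\|_A$ instead of the uniform norm. Their approach has since led to near-optimal results in $L_2$ [6], including unknown anisotropic Sobolev smoothness [1]. In the uniform norm, however, the general bounds multiply the uniform approximation error by a factor of order $\sqrt s$, where $s$ is the sparsity; see [9].

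For unrestricted sparse expansions this loss is real [8]. Given any $m$ points in $\mathbb T^s$, a random choice of signs produces $g=\sum_{j\le s}\pm\phi_{e_j}$ with $\|g\|_X\le C\sqrt{s\ln 2m}$, whereas $\|g\|_\infty=s$.

We therefore use the benchmark of classical uniform approximation, namely convolution with a kernel of bounded $L_1$-norm. Fix a set of $N$ frequencies, $\Lambda\ge1$ and $J\in\mathbb N$. From about $\Lambda^2s^{1+1/J}\ln^2(2\Lambda s)\ln 2N$ random samples we construct $\tilde f$ such that, for all $f$ simultaneously,
$$\|f-\tilde f\|_\infty\le(9\Lambda)^{2J}\min_\kappa\|f-\kappa*f\|_\infty . \tag{1}$$
The minimum is over all kernels with these frequencies, $\|\kappa\|_1\le\Lambda$ and $\|\kappa\|_2\le\Lambda\sqrt s$ (Theorem 1).

We deduce that a logarithmic dependence on $d$ is a general phenomenon. Up to a factor $s^\delta$, it holds for all stably recoverable balanced convex classes with translation and reflection symmetry, under a weak continuity assumption (Theorem 2). We also show that the exponential dependence on $J$ in (1) is necessary for large $\Lambda$, whatever the points and the decoder (Theorem 3).

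The closest result on random points is due to Dai and Prymak [3]. They discretize the uniform norm with $s^{1+\delta}$ points on a given hyperbolic cross of size $s$, and on given sums of spaces defined by commuting partitions. For a general translation invariant space their bound is at least quadratic. The space is fixed before the points are drawn. Temlyakov [14] treats all axis-parallel frequency boxes in fixed dimension, but selects the box by comparing uniform errors, which the samples do not determine. Functions of a few unknown variables are recovered from specially designed points in [4].

The idea of competing with an unknown filter by convex optimization comes from Juditsky and Nemirovski [7]; see also [10]. Those works denoise a signal observed on a full grid.

Throughout, $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

## 2. APPROXIMATION BY STABLE FILTERS

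Let $\Gamma\subset\mathbb Z^d$ have $N\ge1$ elements, and let $T(\Gamma)$ be the span of the $\phi_k$, $k\in\Gamma$. For $s,\Lambda\ge1$ put
$$\mathcal F=\mathcal F(\Gamma,s,\Lambda):=\{\kappa\in T(\Gamma):\ \|\kappa\|_1\le\Lambda,\ \|\kappa\|_2\le\Lambda\sqrt s\},$$
$$\rho(f):=\min_{\kappa\in\mathcal F}\|f-\kappa*f\|_\infty .$$
Norms refer to Lebesgue measure $\mu$ on $\mathbb T^d$. The parameter $\Lambda$ measures stability, and $s$ replaces sparsity. Indeed, the $L_2$ condition follows from the $L_1$ condition if $\kappa$ has at most $s$ nonzero coefficients. The set $\mathcal F$ is convex and compact.

Many structured spectra admit such filters. Suppose that $1\le\#S\le s$, $\#(S+S)\le\Lambda^2\#S$ and $S+S-S\subset\Gamma$. A classical construction [11, Section 2.6] is
$$\kappa=\frac1{\#S}\Big(\sum_{k\in S+S}\phi_k\Big)\Big(\sum_{k\in S}\phi_{-k}\Big).$$
Cauchy–Schwarz gives $\|\kappa\|_1\le\Lambda$. The coefficients of $\kappa$ lie in $[0,1]$, equal $1$ on $S$, and sum to $\#(S+S)$. Hence $\kappa\in\mathcal F$ and
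$$\rho(f)\le(1+\Lambda)\min_{g\in T(S)}\|f-g\|_\infty . \tag{2}$$
Thus $\rho$ competes with all these spectra of small doubling at once. Boxes with $\ell$ nontrivial sides, for example, have $\Lambda^2\le2^\ell$.

Filters can also be combined. Given $\kappa_1,\dots,\kappa_q\in\mathcal F$, define $\kappa$ by $1-\hat\kappa=\prod_i(1-\hat\kappa_i)$. Expanding the product shows that $\kappa\in\mathcal F(\Gamma,s,(1+\Lambda)^q)$. For $f=f_1+\dots+f_q$ we get
$$\|f-\kappa*f\|_\infty\le(1+\Lambda)^{q-1}\sum_i\|f_i-\kappa_i*f_i\|_\infty . \tag{3}$$

## 3. RECOVERY VIA CONVEX PROGRAMMING

By random points we mean independent, uniformly distributed points. The next lemma takes the place of the restricted isometry property. It bounds the part of a polynomial that rises above its sampled values. The proof uses Maurey's empirical method, as in the margin bounds of [12].

**Lemma 1.** *Let $\gamma,\beta\in(0,1/2]$ and $m\ge C\gamma^{-2}\ln^2(1/\gamma)\ln(N/\beta)$. With probability at least $1-\beta$, $m$ random points satisfy*
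$$\big\|(|g|-3\|g\|_X)_+\big\|_2\le\gamma\|g\|_A\qquad\text{for all }g\in T(\Gamma). \tag{4}$$

*Proof.* Let $\mu_X$ be the empirical probability measure, let $\eta=\gamma^2/12$, and put
$$\mathcal D=\{\pm\sqrt2\,\phi_k,\ \pm\sqrt2\,i\phi_k:\ k\in\Gamma\}.$$
For $\tau\in\{1/2,1/4,\dots\}$ set
$$n_\tau=\lceil128\tau^{-2}\ln(8/\eta)\rceil,\qquad u_\tau=n_\tau\ln(4N)+\ln\frac1{\tau\beta}.$$
Consider the sets $U=\{|p|>5\tau/4\}$, where $p$ is an average of $n_\tau$ elements of $\mathcal D$. There are at most $(4N)^{n_\tau}$ of them. By Chernoff's inequality, $\mu_X(U)<\mu(U)/2$ has probability at most $e^{-m\mu(U)/8}$. Therefore
$$\mu(U)\le2\mu_X(U)+8u_\tau/m \tag{5}$$
fails for a given $U$ with probability at most $e^{-u_\tau}$. By a union bound, (5) holds for all $\tau$ and $U$ with probability at least $1-\sum_\tau\tau\beta=1-\beta$. Fix such an $X$.

Let $g\in T(\Gamma)$ with $\|g\|_A=1$. Then $g$ is the mean of a random element of $\mathcal D$. Let $p$ be the average of $n_\tau$ independent copies. Hoeffding's inequality, applied to real and imaginary parts, gives for each $t$
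$$\mathbb P\big(|p(t)-g(t)|>\tau/4\big)\le4e^{-n_\tau\tau^2/128}\le\eta/2 .$$
Hence some realization satisfies $(\mu+\mu_X)\{|p-g|>\tau/4\}\le\eta$. If $\tau\ge\|g\|_X$, its set $U$ has $\mu_X(U)\le\eta$, and (5) yields
$$\mu\{|g|>3\tau/2\}\le\mu(U)+\eta\le3\eta+8u_\tau/m .$$

Given $x\in(0,1]$ with $x\ge3\|g\|_X$, take the dyadic number $\tau\in[x/3,2x/3)$. We obtain
$$\mu\{|g|>x\}\le3\eta+\frac{C\ln(1/\gamma)\ln(N/\beta)}{mx^2}.$$
The square of the left side of (4) is at most the integral of $2x\,\mu\{|g|>x\}$ over these $x$, because $|g|\le1$. Using the trivial bound for $x\le\gamma/2$, we see that it is at most
$$\frac{\gamma^2}4+3\eta+\frac{C\ln^2(1/\gamma)\ln(N/\beta)}m\le\gamma^2 .\qquad\square$$

Fix $J\in\mathbb N$ and set
$$\lambda=s^{1/(2J)},\quad\sigma=\Lambda\sqrt s,\quad\gamma=\frac1{8\sigma\lambda},\quad\theta=\frac1{24\sigma},\quad\omega_j=\frac{\lambda^j}{\sqrt s}.$$
Note that $\omega_J=1$. We pass from $L_2$ to the uniform norm through the norms
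$$\|h\|_{(j)}:=\min_{h=a+b}\big(\|a\|_\infty+\lambda^j\|b\|_2\big)=\min_{\tau\ge0}\big(\tau+\lambda^j\|(|h|-\tau)_+\|_2\big)$$
on $C(\mathbb T^d)$, for $1\le j\le J$. They have three properties. First, for $\kappa\in\mathcal F$,
$$\|h\|_2\le\|h\|_{(j)}\le\|h\|_\infty,\qquad\|\kappa*h\|_{(j)}\le\Lambda\|h\|_{(j)} . \tag{6}$$
Second, $\|\kappa*b\|_A\le\|\kappa\|_2\|b\|_2$ by Cauchy–Schwarz. Convolving an optimal decomposition of $h$ with $\kappa\in\mathcal F$ therefore gives
$$\kappa*h=a+v,\qquad v\in T(\Gamma),\qquad\|a\|_\infty+\omega_j\|v\|_A\le\Lambda\|h\|_{(j)} . \tag{7}$$
Third, if (4) holds, the choice $\tau=3\|v\|_X$ gives, for $v\in T(\Gamma)$ and $1\le j<J$,
$$\|v\|_{(1)}\le3\big(\|v\|_X+\theta\|v\|_A\big),\qquad\|v\|_{(j+1)}\le3\|v\|_X+\omega_j\|v\|_A . \tag{8}$$

In words, a filter maps the peaks of a function into the Fourier algebra, where the samples control them. Each use of (7) and (8) advances the index by one. Since (4) does not involve the filter, no union bound over filters is needed.

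**The decoder.** Let $y\in\mathbb C^m$ be the data, and write $\|y-g\|_X=\max_i|y_i-g(t_i)|$. Start with an $\ell_1$-minimization,
$$g_1\in\operatorname*{argmin}_{g\in T(\Gamma)}\ \|y-g\|_X+\theta\|g\|_A .$$
For $j=1,\dots,J$, fit a filter to the current approximation,
$$\kappa_j\in\operatorname*{argmin}_{\kappa\in\mathcal F}\ \|g_j-\kappa*g_j\|_{(j)} .$$
If $j<J$, fit the residual and update:
$$v_j\in\operatorname*{argmin}_{v\in T(\Gamma)}\ \|y-\kappa_j*g_j-v\|_X+\omega_j\|v\|_A,\qquad g_{j+1}=\kappa_j*g_j+v_j .$$
The output is $\tilde f=\kappa_J*g_J$.

These are $2J$ convex programs, each in $N$ complex unknowns. Minimizers exist, and any may be chosen. Neither $\rho(f)$ nor the noise level is an input.

**Theorem 1.** *Let $s,\Lambda\ge1$, $J\in\mathbb N$, $\beta\in(0,1/2]$, and*
$$m\ge C\Lambda^2s^{1+1/J}\ln^2(2\Lambda s)\ln(N/\beta).$$
*With probability at least $1-\beta$, $m$ random points have the following properties. For all $f\in C(\mathbb T^d)$,*
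$$\|f\|_\infty\le(6\Lambda)^J\big(\rho(f)+\|f\|_X\big). \tag{9}$$
*For all $f\in C(\mathbb T^d)$ and all $y\in\mathbb C^m$, the output of the decoder satisfies*
$$\|f-\tilde f\|_\infty\le(9\Lambda)^{2J}\big(\rho(f)+\|y-f\|_X\big). \tag{10}$$

*Proof.* By Lemma 1 we may assume (8). Let $\kappa$ attain $\rho(f)$, and put $u=\kappa*f\in T(\Gamma)$.

To prove (9), let $\varepsilon=\rho(f)+\|f\|_X$. Then $\|u\|_X\le\varepsilon$ and $\|u\|_A\le\sigma\|f\|_2$. By (6) and (8),
$$\|f\|_{(1)}\le\varepsilon+\|u\|_{(1)}\le4\varepsilon+\tfrac18\|f\|_{(1)},$$
so $\|f\|_{(1)}\le5\varepsilon$. For $j<J$, write $u=a+v$ as in (7). Since $\|v\|_X\le\varepsilon+\|a\|_\infty$, (8) gives
$$\|f\|_{(j+1)}\le4\varepsilon+4\|a\|_\infty+\omega_j\|v\|_A\le4\varepsilon+4\Lambda\|f\|_{(j)} .$$
By induction $\|f\|_{(J)}\le5(5\Lambda)^{J-1}\varepsilon$. Finally, (7) with $\omega_J=1$ gives $\|f\|_\infty\le\varepsilon+\Lambda\|f\|_{(J)}\le(6\Lambda)^J\varepsilon$.

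To prove (10), let now $\varepsilon=\rho(f)+\|y-f\|_X$ and $E_j=\|f-g_j\|_{(j)}$.

*The first approximation.* This is the usual null space argument; compare [5]. The set $S=\{k:|\hat\kappa(k)|>1/2\}$ has at most $4\sigma^2$ elements. Outside $S$ we have $\hat u=\hat\kappa\,(\hat f-\hat u)/(1-\hat\kappa)$, so
$$\sum_{k\notin S}|\hat u(k)|\le2\|\kappa\|_2\|f-u\|_2\le2\sigma\varepsilon .$$
Put $h=g_1-u$. The triangle inequality, applied separately on $S$ and its complement, gives
$$\|g_1\|_A\ge\|u\|_A+\|h\|_A-2\sum_{k\in S}|\hat h(k)|-2\sum_{k\notin S}|\hat u(k)|\ge\|u\|_A+\|h\|_A-4\sigma(\|h\|_2+\varepsilon).$$
Also $\|y-u\|_X\le\varepsilon$ and $\|y-g_1\|_X\ge\|h\|_X-\varepsilon$. Comparing the objective at $g_1$ and at $u$, we find
$$H:=\|h\|_X+\theta\|h\|_A\le2\varepsilon+\tfrac16(\|h\|_2+\varepsilon).$$
By (6) and (8), $\|h\|_2\le\|h\|_{(1)}\le3H$. Hence $3H\le13\varepsilon$ and $E_1\le14\varepsilon$.

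*Fitting the filter.* By the choice of $\kappa_j$ and by (6),
$$\|g_j-\kappa_j*g_j\|_{(j)}\le\|g_j-\kappa*g_j\|_{(j)}\le\varepsilon+2\Lambda E_j .$$
Consequently $w=f-\kappa_j*f$ satisfies $\|w\|_{(j)}\le\varepsilon+4\Lambda E_j$. As in [7, 10], we use that the fitted filter commutes with the unknown one. This gives
$$f-\kappa_j*g_j=\kappa*w+\kappa_j*(f-g_j)+\big[(f-u)-\kappa_j*(f-u)\big].$$
The bracket has uniform norm at most $2\Lambda\varepsilon$. Applying (7) to the other two terms, we obtain $v\in T(\Gamma)$ and a continuous $a$ with
$$f-\kappa_j*g_j=a+v,\qquad\|a\|_\infty+\omega_j\|v\|_A\le R_j:=3\Lambda\varepsilon+5\Lambda^2E_j . \tag{11}$$

*Fitting the residual.* Let $j<J$. By (11), the objective defining $v_j$ is at most $\varepsilon+R_j$ at $v$, and hence also at $v_j$. Therefore
$$\|v-v_j\|_X+\omega_j\|v-v_j\|_A\le2(\varepsilon+R_j).$$
Since $f-g_{j+1}=a+(v-v_j)$, (8) gives
$$E_{j+1}\le7R_j+6\varepsilon\le27\Lambda\varepsilon+35\Lambda^2E_j .$$
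By induction $E_J\le14(37\Lambda^2)^{J-1}\varepsilon$. Now (11) with $\omega_J=1$ yields
$$\|f-\tilde f\|_\infty\le R_J\le73\Lambda^2(37\Lambda^2)^{J-1}\varepsilon\le(9\Lambda)^{2J}\varepsilon .\qquad\square$$

Together with (2), the theorem gives instance optimality in the uniform norm for spectra of small doubling. The proof applies unchanged on any compact abelian group. On $\mathbb Z_N$ it concerns random partial Fourier matrices, and every step of the decoder is a second-order cone program of size polynomial in $N$.

## 4. UNKNOWN MODELS IN HIGH DIMENSIONS

The dimension enters Theorem 1 only through $\ln N$. Let $\Gamma_{\ell,M}$ consist of the vectors in $\mathbb Z^d$ with at most $\ell$ nonzero entries, each of modulus at most $M$. Then
$$\ln\#\Gamma_{\ell,M}\le\ell\ln(2Md+1). \tag{12}$$

We begin with a concrete class. Fix $r>0$ and integers $1\le\ell\le d$ and $p\ge\ell r$. Let $\mathcal H$ consist of all $f\in C(\mathbb T^d)$ that depend on some $\ell$ of the variables and satisfy
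$$\|\Delta^p_{h\xi_j}f\|_\infty\le|h|^{\alpha_j},\qquad h\in\mathbb R,\quad j=1,\dots,\ell .$$
Here $\Delta^p$ is the difference of order $p$, the vectors $\xi_j$ form some orthonormal basis of the space of these variables, and $0<\alpha_j\le p$ with $\sum_j\alpha_j^{-1}\le r^{-1}$. The variables, the directions and the exponents all depend on $f$.

**Corollary 1.** *Let $\delta>0$, $q,s\in\mathbb N$, $\beta\in(0,1/2]$, and $m\ge Cs^{1+\delta}\ln(d/\beta)$. With probability at least $1-\beta$, one decoder recovers every sum $f$ of $q$ elements of $\mathcal H$ from its values at $m$ random points, with $\|f-\tilde f\|_\infty\le Cs^{-r}$. Here $C$ depends only on $\ell,p,q,\delta$.*

*Proof.* Take a Schwartz function $\varphi_0$ on $\mathbb R$ with integral $1$ and Fourier transform supported in $[-1,1]$. Form the Jackson-type kernel
$$\varphi(x)=\sum_{i=1}^p(-1)^{i+1}\binom pi\frac{\varphi_0(x/i)}i .$$
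For $f\in\mathcal H$ let $n_j=s^{r/\alpha_j}$, so that $n_j\ge1$ and $\prod_jn_j\le s$. Put $P_jf=\int f(\cdot-x\xi_j/n_j)\varphi(x)\,dx$. Then
$$\|f-P_jf\|_\infty\le\int\|\Delta^p_{-x\xi_j/n_j}f\|_\infty|\varphi_0(x)|\,dx\le Cs^{-r}.$$
The product $P_1\cdots P_\ell$ acts on $f$ as convolution with a kernel $\kappa$ in the $\ell$ active variables. It has $\|\kappa\|_1\le\|\varphi\|_1^\ell$, and telescoping gives $\|f-\kappa*f\|_\infty\le Cs^{-r}$.

The frequencies of $\kappa$ satisfy $|k\cdot\xi_j|\le n_j$ for all $j$. They lie in $\Gamma_{\ell,\ell s}$, and a volume comparison bounds their number by $\prod_j(2n_j+\sqrt\ell)\le Cs$. Thus $\kappa\in\mathcal F(\Gamma_{\ell,\ell s},s,C)$. Now apply (3), (12) and Theorem 1 with $J>1/\delta$. $\square$

Even for known variables, directions and exponents, no method has a better rate than $m^{-r}$ in general, as the isotropic case $\alpha_j=\ell r$ shows.

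We now dispense with any particular notion of smoothness. A *model* is a nonempty convex set $K\subset C(\mathbb T^d)$ that is invariant under

- multiplication by scalars of modulus at most $1$,
- translations,
- the change of sign of any one variable.

Balls of the usual anisotropic Hölder, Sobolev and mixed smoothness spaces are models, for all exponents and all weights on the variables. So are the balls of the anisotropic Fourier algebras of [2].

We call $K$ *$(s,\Lambda,\varepsilon)$-recoverable* if some deterministic algorithm approximates every $f\in K$ within $\Lambda\varepsilon$ in the uniform norm, using $s$ values that are corrupted by arbitrary errors of modulus at most $\varepsilon$. The algorithm may be nonlinear, adaptive and designed for $K$.

We say that $K$ has *resolution $n$ at level $\varepsilon$* if $|f(t)-f(t')|\le\varepsilon$ whenever $f\in K$ and the Euclidean distance between $t$ and $t'$ is at most $1/n$. Any common Hölder condition provides an $n$ that is polynomial in $1/\varepsilon$.

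**Theorem 2.** *Let $d,s,n,J\in\mathbb N$, $\Lambda\ge1$, $\beta\in(0,1/2]$, and*
$$m\ge C\Lambda^4s^{1+1/J}\ln^3(2\Lambda s)\ln(nd/\beta).$$
*There is a decoder, depending only on these parameters and on $X$, such that the following holds for $m$ random points with probability at least $1-\beta$. For every $\varepsilon>0$, every $(s,\Lambda,\varepsilon)$-recoverable model $K$ of resolution $n$ at level $\varepsilon$, every $f\in K$, and all data with $\|y-f\|_X\le\varepsilon$,*
$$\|f-\tilde f\|_\infty\le(5\Lambda)^{4J+2}\varepsilon .$$

*Proof.* We show that every such model has a good filter, with frequencies in a set that does not depend on the model.

*From an algorithm to a filter.* We combine averaging over translates, as in [15, 3], with the duality behind Smolyak's lemma on linear algorithms. Let $z_1,\dots,z_s$ be the points queried when all answers are zero. If $f\in K$ and all $|f(z_i)|\le\varepsilon$, these answers are admissible for both $f$ and $-f$, so $\|f\|_\infty\le\Lambda\varepsilon$. By scaling,
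$$\|f\|_\infty\le\Lambda\varepsilon+\Lambda\max_i|f(z_i)|,\qquad f\in K .$$

Apply this to all translates $f(\cdot+t)$. Partition $\mathbb T^d$ into measurable sets $B_i$ according to the first index that maximizes $|f(z_i+t)|$. Integration in $t$ gives
$$|f(0)|\le\Lambda\varepsilon+\Lambda\int|f|\,w\,d\mu,\qquad w=\sum_i1_{z_i+B_i},$$
where $\int w\,d\mu=1$ and $0\le w\le s$. The kernel $\kappa(-t)=\Lambda w(t)\overline{\operatorname{sgn}f(t)}$ therefore belongs to
$$W=\{\kappa\in L_2:\ \|\kappa\|_1\le\Lambda,\ \|\kappa\|_2\le\sigma\},\qquad\sigma=\Lambda\sqrt s,$$
and satisfies $\operatorname{Re}(f-\kappa*f)(0)\le\Lambda\varepsilon$.

The set $W$ is convex and weakly compact, and $K$ is convex. The expression $\operatorname{Re}(f-\kappa*f)(0)$ is affine in each argument, continuous in $f$, and weakly continuous in $\kappa$. Under these conditions the minimax theorem [13] allows us to exchange $\sup_f$ and $\min_\kappa$. So one kernel $\kappa_0\in W$ works for all $f\in K$. Invariance under translations and unimodular scalars gives
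$$\|f-\kappa_0*f\|_\infty\le\Lambda\varepsilon,\qquad f\in K .$$
Every reflection of $\kappa_0$ has the same property. After averaging, we may assume that $\kappa_0$ is even in each variable.

*Each frequency involves few variables.* The set $S=\{k:|\hat\kappa_0(k)|>1/(2\sigma)\}$ has at most $4\sigma^4$ elements and is invariant under sign changes. Hence each $k\in S$ has at most $\ell=\lfloor\log_2(4\sigma^4)\rfloor$ nonzero entries. Define
$$\hat\kappa_1=\hat\kappa_0^2\,1_S,\qquad\hat\psi=\frac{\hat\kappa_0^2}{1-\hat\kappa_0}\ \text{ off }S,\qquad\hat\psi=0\ \text{ on }S .$$
Parseval's identity gives $\|\kappa_0*\kappa_0-\kappa_1\|_2\le1/2$ and $\|\psi\|_2\le1$. Thus $\|\kappa_1\|_1\le2\Lambda^2$. Also $\|\kappa_1\|_2\le\Lambda^2\sqrt s$, since $|\hat\kappa_0|\le\Lambda$. The identity
$$1-\hat\kappa_1=(1+\hat\kappa_0+\hat\psi)(1-\hat\kappa_0)$$
shows that $\|f-\kappa_1*f\|_\infty\le(2+\Lambda)\Lambda\varepsilon\le3\Lambda^2\varepsilon$ for $f\in K$.

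*Bounding the frequencies.* Let $P$ be the product of $d$ Fejér kernels $\sin^2(\pi Mx)/(M\sin^2\pi x)$, with $M=n^2d$. Since $x^2\le\frac14\sin^2\pi x$ for $|x|\le\frac12$,
$$\int_{[-1/2,1/2]^d}|t|^2P(t)\,dt\le\frac d{4M}=\frac1{4n^2}.$$
For $f\in K$ we have $\|f(\cdot-t)-f\|_\infty\le(1+n|t|)\varepsilon$, and therefore $\|f-P*f\|_\infty\le2\varepsilon$. It follows that
$$\kappa=P*\kappa_1\in\mathcal F(\Gamma_{\ell,M},s,2\Lambda^2),\qquad\|f-\kappa*f\|_\infty\le5\Lambda^2\varepsilon .$$

This set of filters depends neither on $K$ nor on $\varepsilon$. By (12), Theorem 1 applies to it and bounds the error by $(18\Lambda^2)^{2J}\cdot6\Lambda^2\varepsilon\le(5\Lambda)^{4J+2}\varepsilon$. $\square$

The second step shows that a form of the sparsity with respect to dimensions postulated in [2] is automatic. If a model is stably recoverable from $s$ samples, then only frequencies involving $O(\ln 2\Lambda s)$ variables matter.

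Reflection invariance cannot be omitted. Each class $\{z\phi_k:|z|\le1\}$, $k\in\{0,1\}^d$, is recoverable from one sample. The $2^d$ functions $\phi_k$ are at mutual distance $2$, so by the pigeonhole principle, distinguishing them under noise $\varepsilon\le1/2$ requires $m\ge cd/\ln(1/\varepsilon)$.

## 5. NECESSITY OF OVERSAMPLING

One may hope to replace $s^{1/J}$ in Theorem 1 by logarithmic factors while keeping a bounded constant. This is impossible, already in one variable and for optimally chosen points. We construct a function with $J+1$ layers of decreasing height, all of which avoid the samples, and a filter that regenerates each layer from the next one.

**Theorem 3.** *Let $J\ge2$ be an integer, $\Lambda\ge9$, $s\ge\Lambda^{CJ^2}$, and $\Gamma=\mathbb Z\cap[-s^2,s^2]$. For any points $t_1,\dots,t_m\in\mathbb T$ with*
$$m\le(8\Lambda)^{-J}s^{1+1/(J-1)},$$
*there is a nonzero $f\in C(\mathbb T)$ that vanishes at all these points and satisfies*
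$$\|f\|_\infty\ge\tfrac16(\Lambda/9)^J\rho(f).$$

*Proof.* Put $L=\Lambda/3\ge3$, $\eta=L^{-J-1}$ and $D=\lfloor s^{1/(J-1)}/(4L)\rfloor$. If $C$ is large enough, then $D$ exceeds any prescribed absolute constant, and both $J$ and $\eta^{-2}$ are at most $D^{1/4}$. By Chebyshev's estimates there are distinct primes $p_1,\dots,p_J\in(D,2D]$. Their product $Q$ satisfies
$$2JQe^{-D\eta^2/2}<1,\qquad2^{J+2}m\le Q . \tag{13}$$
The second inequality uses $D\ge s^{1/(J-1)}/(2\Lambda)$. We identify the subgroup $G=Q^{-1}\mathbb Z/\mathbb Z$ of $\mathbb T$ with $\prod_j\mathbb Z_{p_j}$, whose unit vectors we denote by $e_j$.

*Avoiding the samples.* Let $E$ be the set of points of $G$ at distance less than $1/Q$ from some $t_i$, so that $\#E\le2m$. For $x\in G$ and $b\in\prod_j(\mathbb Z_{p_j}\setminus\{0\})$, consider the cube
$$\Big\{x+\sum_{j\in I}b_je_j:\ I\subset\{1,\dots,J\}\Big\}.$$
For uniformly random $x$ and $b$, it meets $E$ with probability at most $2^{J+1}m/Q\le1/2$. Hence for some $x$ at least half of these cubes avoid $E$. We call the corresponding $b$ good. After a translation we may assume that $x=0$.

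For $z\in G$, let $\zeta(z)$ be the proportion of good $b$ among those with $b_j=z_j$ whenever $z_j\ne0$. Then $0\le\zeta\le1$, $\zeta(0)\ge1/2$, $\zeta=0$ on $E$, and
$$\zeta(z)=\frac1{p_j-1}\sum_{v\ne0}\zeta(z+ve_j)\qquad\text{if }z_j=0 . \tag{14}$$

*A function and a filter on $G$.* Let $c_j(0)=1$, and let $c_j(v)$, $v\in\mathbb Z_{p_j}\setminus\{0\}$, be independent random signs. Write $|z|$ for the number of nonzero coordinates of $z$. For $0\le w\le J$ put
$$a_w=\prod_{i=0}^{w-1}\frac J{L(J-i)}\le(e/L)^w\le1 .$$
Here we used $\prod_{i<w}(J-i)\ge(J!)^{w/J}\ge(J/e)^w$. Define
$$F(z)=a_{|z|}\,\zeta(z)\prod_jc_j(z_j),$$
$$T_jF(z)=\frac1{p_j-1}\sum_{v\ne0}c_j(v)F(z+ve_j),\qquad T=\frac LJ\sum_jT_j .$$

If $z_j=0$, then (14) gives
$$T_jF(z)=\frac J{L(J-|z|)}F(z).$$
So when $|z|<J$, the indices with $z_j=0$ contribute exactly $F(z)$ to $TF(z)$.

If $z_j\ne0$, the pairs $\{v,v+z_j\}$ with $v\ne0$ are the edges of the path $z_j,2z_j,\dots,p_jz_j=0$. The products $c_j(v)c_j(v+z_j)$ are therefore independent random signs. Up to an overall sign, $T_jF(z)$ is the average of these products multiplied by deterministic numbers in $[0,1]$. Hoeffding's inequality gives $\mathbb P(|T_jF(z)|>\eta)\le2e^{-D\eta^2/2}$.

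By (13) we can fix the signs so that $|T_jF(z)|\le\eta$ whenever $z_j\ne0$. Since $|F(z)|\le a_J$ when $|z|=J$, we conclude that
$$\max_G|F-TF|\le L^{-J}+(e/L)^J . \tag{15}$$

*Passage to the circle.* The polynomial $\psi(t)=\sin^2(\pi Qt)/(Q^2\sin^2\pi t)$ satisfies $\sum_{z\in G}\psi(t-z)=1$ and $\psi(0)=1$. It is at most $1/4$ at distance at least $1/Q$ from $0$. Let $R=\lceil JL\rceil$ and
$$f_0=\sum_{z\in G}F(z)\,\psi^R(\cdot-z).$$
Then $f_0$ has degree less than $RQ$, and $f_0(0)=F(0)\ge1/2$. Since $F=0$ on $E$, we also have $\|f_0\|_X\le4^{1-R}\le L^{-2J}$.

The operator $T$ is convolution with a measure $\nu$ on $G$ that has total variation $L$ and satisfies $\sum_z|\nu(\{z\})|^2\le L^2/(JD)$. Let $V$ be the de la Vallée Poussin kernel with $\|V\|_1\le3$, $0\le\hat V\le1$, $\hat V(k)=1$ for $|k|\le RQ$, and $\hat V(k)=0$ for $|k|\ge2RQ$. Set $\kappa=\nu*V$. Then $\|\kappa\|_1\le\Lambda$. Since $\hat\nu$ has period $Q$, Parseval's identity on $G$ gives
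$$\|\kappa\|_2^2\le4RQ\,\frac{L^2}{JD}\le8L^3\,2^JD^{J-1}\le\Lambda^2s .$$
Moreover $2RQ\le4JL(2D)^J\le s^2$, so $\kappa\in\mathcal F(\Gamma,s,\Lambda)$. We have
$$f_0-\kappa*f_0=\sum_{z\in G}(F-TF)(z)\,\psi^R(\cdot-z),$$
and the uniform norm of this function is bounded by the right side of (15).

Finally, subtract from $f_0$ a continuous function of norm at most $L^{-2J}$ that agrees with $f_0$ at the sample points. The resulting $f$ vanishes there, has $\|f\|_\infty\ge1/3$, and satisfies
$$\rho(f)\le L^{-J}+(e/L)^J+(1+\Lambda)L^{-2J}\le2(e/L)^J\le2(9/\Lambda)^J .\qquad\square$$

A decoder that guarantees $\|f-\tilde f\|_\infty\le B\rho(f)$ from exact data must return $0$ on zero data. Theorem 3 therefore forces $B\ge\frac16(\Lambda/9)^J$. The same holds for deterministic adaptive sampling, by applying the theorem to the points queried for the zero function.

To compare the bounds, take $\Gamma$, $\Lambda$ and $J$ as in Theorem 3. Let $m=\lfloor s^{1+\delta}\rfloor$ with $1/J<\delta<1/(J-1)$, and let $s$ be large.

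- The best constant in (9) over all point sets lies between $\frac16(\Lambda/9)^J$ and $(6\Lambda)^J$. Random points thus attain the exact power of $\Lambda$.
- The best constant in (10) over all point sets and decoders lies between $\frac16(\Lambda/9)^J$ and $(9\Lambda)^{2J}$.

We do not know whether the factor $2$ in the last exponent is needed.
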